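# Sharp feasibility thresholds for weighted difference approximations of a parabolic optimal control problem with constraints on the time derivative of the state

Claude

*Autonomous unpublished manuscript*

**Abstract**—Laitinen and Lapin [1] apply two Uzawa-type methods to a weighted difference approximation of a heat control problem in $(0,1)^n$ with the constraint $y_{\min}\le\partial y/\partial t\le y_{\max}$. They admit every weight $\delta\in[1/2,1]$ without restricting the time step $\tau$, but assume that the mesh problem is strictly feasible. For these weights, continuous sources and $y_{\min}<0<y_{\max}$, we show how far this assumption can be replaced by strict feasibility of the differential problem. If $n\ge2$ and $\delta<1$, there are strictly feasible problems with constant data for which the mesh problem is infeasible, and both methods diverge, whenever $\tau$ is small and $\tau/h^2$ is large. Two sharp thresholds are proved. First, if the scheme starts with $k$ implicit steps of length $\delta\tau$ and $\tau/h^2\to\infty$, strict feasibility is inherited for all data if and only if $\delta=1$ or $2\delta(k+1)\ge n$. Second, it is inherited in all dimensions, for all these weights and on all sufficiently fine meshes if and only if the ratio of the smaller to the larger of $|y_{\min}|$ and $y_{\max}$ is at least $0.2743\ldots$, the overshoot of the integrated Airy function.

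**Index Terms**—parabolic optimal control, constraints on time derivative, Slater condition, Crank–Nicolson scheme, discrete maximum principle, Uzawa method

## I. Problem formulation

Put $\Omega=(0,1)^n$, $n\ge1$, and $Q_T=\Omega\times(0,T]$. For a given $f\in C(\bar Q_T)$, the state $y$ corresponding to a control $u$ is the weak solution of

$$y_t-\Delta y=f+u\ \text{ in }Q_T,\qquad y|_{\partial\Omega}=0,\qquad y|_{t=0}=0. \tag{1}$$

The problem studied in [1] is to minimize $\frac12\|y-y_d\|^2_{L_2(Q_T)}+\frac\alpha2\|u\|^2_{L_2(Q_T)}$, $\alpha>0$, subject to (1) and

$$|u|\le\bar u,\qquad y_{\min}\le y_t\le y_{\max}\quad\text{a.e. in }Q_T. \tag{2}$$

We assume $\bar u>0$ and $y_{\min}<0<y_{\max}$, and measure the asymmetry of the bounds by

$$q=\min\{|y_{\min}|/y_{\max},\ y_{\max}/|y_{\min}|\}\in(0,1].$$

The problem is *strictly feasible with margin* $\varepsilon>0$ if some solution of (1) satisfies

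$$|u|\le\bar u-\varepsilon,\qquad y_t\in\mathcal I_\varepsilon:=[y_{\min}+\varepsilon,\ y_{\max}-\varepsilon]\quad\text{a.e.} \tag{3}$$

Margins are always taken so small that $0\in\mathcal I_\varepsilon$.

## II. Finite difference approximation

Let $\omega_x$ be the set of interior nodes of the uniform mesh with step $h$, and $A$ the $(2n+1)$-point approximation of $-\Delta$ with Dirichlet conditions. We write $E$ for the unit matrix, $\mathbf 1$ for the mesh function equal to one, and $\|\cdot\|$ for the maximum norm and the corresponding operator norm.

Fix $\delta\in[1/2,1]$ and an integer $k\ge0$. Put $(\tau_j,\delta_j)=(\delta\tau,1)$ for $j\le k$ and $(\tau_j,\delta_j)=(\tau,\delta)$ for $j>k$. Let $t_j=\tau_1+\dots+\tau_j$, $t_M=T$ and $f_j=f(\cdot,t_j)$. The scheme is

$$v_j+A(\delta_jy_j+(1-\delta_j)y_{j-1})=f_j+u_j,\qquad v_j=\frac{y_j-y_{j-1}}{\tau_j},\qquad y_0=0. \tag{4}$$

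For $k=0$ it is the unconditionally stable scheme of [1]. The first $k$ steps are damping steps in the sense of Luskin and Rannacher [2], [3]. The mesh feasible set $K_h$ consists of the solutions of (4) with $|u_j|\le\bar u$ and $y_{\min}\le v_j\le y_{\max}$. Strict feasibility is defined as in (3).

In [1] the mesh problem is solvable under the assumption $K_h\ne\emptyset$, and the saddle point to which the iterations converge exists under strict feasibility of the mesh problem. We ask when these assumptions follow from (3).

**Definition.** Fix $y_{\min}$, $y_{\max}$ and a sequence of meshes with $h,\tau\to0$.

- The scheme *preserves feasibility* if, for all $f$ and $\bar u$ for which (1), (2) is strictly feasible, all but finitely many mesh problems are strictly feasible with a common margin.
- It *loses feasibility* if there are constants $f$ and $\bar u$ for which (1), (2) is strictly feasible, while $K_h=\emptyset$ for all but finitely many meshes.

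For constraints on the state itself, the Slater condition is usually carried to the mesh by an error estimate in the norm of the constraint (cf. e.g. [4]). This is not available here, because $y_t$ is in general discontinuous on $\partial\Omega\times\{0\}$. The classical maximum principles do not settle the question either. Due to [5], second order schemes are not unconditionally positive, and for $n=1$ a Crank–Nicolson step is contractive on all meshes only if $\tau/h^2\le3/2$ [6], [7].

Put

$$B=\delta\tau A,\quad c=\frac{1-\delta}{\delta}\in[0,1],\quad G=(E+B)^{-1},\quad S=(E-cB)G=\delta^{-1}G-cE .$$

Let $g_j=f_j+u_j$ and $g_0=0$. Since $\delta_j\tau_j=\delta\tau$, scheme (4) reads $v_j=G(g_j-Ay_{j-1})$. Thus $v_{j+1}=S_jv_j+G(g_{j+1}-g_j)$, where $S_j=G$ for $j\le k$ and $S_j=S$ for $j>k$. Consequently

$$v_j=\sum_{i=1}^jP_{j,i}(g_i-g_{i-1}),\qquad P_{j,i}=GS_{j-1}\cdots S_i . \tag{5}$$

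The operator $P_j:=P_{j,1}$ equals $G^j$ for $j\le k$ and $G^{k+1}S^{j-k-1}$ for $j>k$.

## III. Estimates for the transition operators

For integers $p\ge1$, $m\ge0$, let $\psi_{p,m}(s)$ be the function with Laplace transform $(1-c\lambda)^m(1+\lambda)^{-p-m}$. It is a polynomial times $e^{-s}$, its integral is $1$, and its $L_1$ norm is at most $(\delta^{-1}+c)^m\le3^m$. With $\Psi_{p,m}(\sigma)=\int_0^\sigma\psi_{p,m}\,ds$ we have

$$G^pS^m=\int_0^\infty\psi_{p,m}(s)e^{-sB}ds=\int_0^\infty\Psi_{p,m}(s)Be^{-sB}ds. \tag{6}$$

Put $\gamma=\delta\tau/h^2$. Let $X_s$ be the random walk on $h\mathbb Z^n$ that starts at $0$ and jumps to each neighbour at rate $\gamma$. Its coordinates are independent and have variance $2\delta\tau s$. The matrix $e^{-sB}$ is the transition matrix of this walk started in $\omega_x$ and killed on $\partial\Omega$.

The first lemma uses the standard contour argument for rational approximations of analytic semigroups (cf. [8]).

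**Lemma 1.** *There are numbers $\epsilon_l\to0$, independent of $h$ and $\tau$, such that $\|P_{j,i}-e^{-(t_j-t_i)A}\|\le\epsilon_{j-i}$.*

*Proof.* Extend mesh functions oddly and periodically to the lattice. For $n=1$ we then have $B=\gamma(E-U)(E-U^{-1})=\gamma(E-U)+\gamma(E-U^{-1})$, where $U$ is the shift. Moreover,

$$\|(E-U^{\pm1})e^{-a(E-U^{\pm1})}\|\le\sum_{i\ge0}e^{-a}\frac{a^i}{i!}\Big|1-\frac ia\Big|\le a^{-1/2}.$$

Taking $a=\gamma s$ and summing over the coordinates, we obtain $\|Be^{-sB}\|\le n/s$ in any dimension. Together with $\|e^{-sB}\|\le1$, this gives $\|(\lambda E-B)^{-1}\|\le C/|\lambda|$ on two rays $\Gamma=\{\arg\lambda=\pm\vartheta\}$, where $C$ and $\vartheta\in(0,\pi/2)$ depend only on $n$ [9, Section 2.5].

Write $P_{j,i}=G^pS^m$ and $\sigma=(t_j-t_i)/(\delta\tau)$. Then $1\le p\le k+1$, $m\ge j-i-k$ and $|\sigma-m/\delta|\le2k$. By the Cauchy formula, for large $m$ the norm in question is at most

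$$C\int_\Gamma|F(\lambda)|\frac{|d\lambda|}{|\lambda|},\qquad F(\lambda)=\frac{S(\lambda)^m}{(1+\lambda)^p}-e^{-\sigma\lambda},\qquad S(\lambda)=\frac{1-c\lambda}{1+\lambda}.$$

On the part of $\Gamma$ with $|\lambda|\le1$ we have $S(\lambda)=e^{-\lambda/\delta}+O(|\lambda|^2)$, and both $|S(\lambda)|$ and $|e^{-\lambda/\delta}|$ are at most $e^{-c_0|\lambda|}$ for some $c_0>0$. Hence $|F|\le C(|\lambda|+m|\lambda|^2)e^{-c_0m|\lambda|}$, and this part contributes $O(1/m)$.

On the rest of $\Gamma$ we have $|S(\lambda)|<1$ and $|F|\le C/|\lambda|$. Its contribution tends to zero by dominated convergence. For bounded $m$ we use $\|P_{j,i}\|\le3^m$. ∎

For a node $x$ let $d_l(x)=\min\{x_l,1-x_l\}$, $d=(d_1,\dots,d_n)$ and $\Pi_x=\prod_l(-d_l(x),d_l(x)]$. Define the continuous functions

$$\phi_{p,m}(\xi)=\int_0^\infty\psi_{p,m}(s)\prod_{l=1}^n\operatorname{erf}\frac{\xi_l}{2\sqrt s}\,ds,\qquad\xi\in[0,\infty]^n .$$

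**Lemma 2.** *Fix $p$, $m$ and $g\in C(\bar\Omega)$. As $\tau\to0$, uniformly in $h$ and $x$,*

$$(G^pS^mg)(x)=g(x)(G^pS^m\mathbf 1)(x)+o(1), \tag{7}$$

$$(G^pS^m\mathbf 1)(x)=\int_0^\infty\psi_{p,m}(s)\,\mathsf P(X_s\in\Pi_x)\,ds+o(1). \tag{8}$$

*If also $\tau/h^2\to\infty$, then $(G^pS^m\mathbf 1)(x)=\phi_{p,m}(d(x)/\sqrt{\delta\tau})+o(1)$ uniformly in $x$, and $\min G^pS^m\mathbf 1\to\min\phi_{p,m}$.*

*Proof.* In each case we fix $s$ and then use dominated convergence in (6). If $\omega$ is the modulus of continuity of $g$, then $|e^{-sB}g-g\,e^{-sB}\mathbf 1|\le\mathsf E\,\omega(|X_s|)\to0$. This gives (7).

By the reflection principle, the $l$-th coordinate avoids the nearer face up to time $s$ with probability $\mathsf P(-d_l<X^l_s\le d_l)$. By Kolmogorov's inequality, it reaches the farther face with probability at most $8\delta\tau s$. This gives (8).

If $\gamma\to\infty$, the distribution function of $X^l_s/\sqrt{\delta\tau}$ converges uniformly to the normal one with variance $2s$. Finally, the points $d(x)/\sqrt{\delta\tau}$ become dense in $[0,\infty]^n$. ∎

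To determine the sign of such integrals, put $\mu=(1-z)/(1+cz)$. For a bounded function $w$ and $0\le z<1/3$,

$$\begin{aligned}\sum_{m\ge0}\binom{p+m-1}{m}z^m\int_0^\infty\psi_{p,m}w\,ds&=\frac{(1+cz)^{-p}}{(p-1)!}\int_0^\infty s^{p-1}e^{-\mu s}w(s)\,ds\\&=\frac{(1-z)^{-p}}{(p-1)!}\int_0^\infty s^{p-1}e^{-s}w(s/\mu)\,ds.\end{aligned} \tag{9}$$

Indeed, the series of the kernels converges in $L_1$, and by the binomial series its Laplace transform is $(1+cz)^{-p}(\mu+\lambda)^{-p}$.

A function on $(0,\infty)$ is called *completely monotone* if it is the Laplace transform of a nonnegative measure. Products and convergent positive mixtures of such functions are completely monotone.

**Lemma 3.** *Let $b\ge1/2$, $a\ge bc$, and let $\Lambda$ be completely monotone. Then $(1-z)^{-a}(1+cz)^{-b}\Lambda(\mu)$ has nonnegative Taylor coefficients at $z=0$.*

*Proof.* By Tonelli's theorem it suffices to take $\Lambda(\mu)=e^{-\sigma\mu}=e^{-\sigma}\exp\frac{\sigma(1+c)z}{1+cz}$ with $\sigma\ge0$. The case $c=0$ is clear. For $c>0$ we use Mehler's formula for the Hermite polynomials,

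$$(1-\zeta^2)^{-1/2}\exp\frac{2x^2\zeta}{1+\zeta}=\sum_{m\ge0}\frac{H_m(x)^2}{2^mm!}\zeta^m .$$

With $\zeta=cz$ and $2x^2=\sigma(1+c)/c$, it shows that $(1-c^2z^2)^{-1/2}e^{-\sigma\mu}$ has nonnegative coefficients. The remaining factor is

$$(1-z)^{-a}(1+cz)^{-b}(1-c^2z^2)^{1/2}=\exp\sum_{j\ge1}\frac{e_j}{j}z^j .$$

Here $e_j=a-bc^j\ge0$ for odd $j$, and $e_j=a+(b-1)c^j\ge(2b-1)c^j\ge0$ for even $j$. ∎

**Lemma 4.** *(a) If $2\delta p\ge n$, then $\phi_{p,m}\ge0$ for all $m$.*

*(b) If $\delta p\ge n$ or $n=1$, then $\int_0^\infty\psi_{p,m}(s)\,\mathsf P(X_s=x)\,ds\ge0$ for all $m$, $h$, $\tau$ and $x\in h\mathbb Z^n$.*

*Proof.* Suppose that $w(s)=s^{-b}\Lambda(1/s)$ is bounded and $\Lambda$ is completely monotone. Then the last expression in (9) equals

$$(1-z)^{-(p-b)}(1+cz)^{-b}\cdot\frac1{(p-1)!}\int_0^\infty s^{p-b-1}e^{-s}\Lambda(\mu/s)\,ds,$$

and the integral is completely monotone in $\mu$. The inequality $p-b\ge bc$ means $\delta p\ge b$. So Lemma 3 gives $\int\psi_{p,m}w\,ds\ge0$ for all $m$ whenever $1/2\le b\le\delta p$.

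For (a) we may assume $\xi$ finite. We take $b=n/2$, because

$$\prod_l\operatorname{erf}\frac{\xi_l}{2\sqrt s}=(4\pi s)^{-n/2}\int_{\{|x_l|<\xi_l\ \forall l\}}e^{-|x|^2/(4s)}dx.$$

For (b) with $\delta p\ge n$ we take $b=n$. This is possible because Weber's second exponential integral for Bessel functions [10, §13.31] gives

$$\mathsf P(X^l_s=ih)=e^{-2\gamma s}I_{|i|}(2\gamma s)=\frac1{2\gamma s}\int_0^\infty e^{-r^2/(4\gamma s)}J_{|i|}(r)^2\,r\,dr .$$

Only $n=p=1$ remains. If $T_x$ is the hitting time of $x$, the strong Markov property gives

$$\int_0^\infty e^{-\mu s}\,\mathsf P(X_s=x)\,ds=\mu^{-1/2}\Lambda(\mu),\qquad\Lambda(\mu)=(\mu+4\gamma)^{-1/2}\,\mathsf Ee^{-\mu T_x}.$$

Thus (9) equals $(1-z)^{-1/2}(1+cz)^{-1/2}\Lambda(\mu)$, and Lemma 3 applies with $a=b=1/2$. ∎

**Remark.** The integrals in (b) form the convolution kernel of $G^pS^m$ on the lattice, and their sum is $1$. By odd extension, $\|G^pS^m\|\le1$ under the assumptions of (b). So, for the homogeneous heat equation, the Crank–Nicolson scheme preceded by $2n$ implicit half-steps (one if $n=1$) never exceeds the maximum norm of the initial data, whatever $\tau/h^2$ is. This does not contradict [5]–[7], which concern a single step applied to arbitrary data.

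We next bound $G^pS^m\mathbf 1$ independently of the dimension. Put

$$\mathcal F(\xi)=\int_\xi^\infty\operatorname{Ai}(s)\,ds,\qquad\kappa_*=\max_{\xi\in\mathbb R}\mathcal F(\xi)-1=0.2743\ldots$$

The functions $1-F_m$ in the next proof also occur as integrals of Wigner functions over discs [11]. The bound $F_m\ge0$ is known in that setting and is due to Flandrin (see [12]). Airy asymptotics of Laguerre functions are classical (see e.g. [13]). We include short proofs of both facts in the form needed. The additional ingredient is the monotonicity in Step 2.

**Lemma 5.** *For all $p$, $m$ and $\delta\in[1/2,1]$ we have $-\kappa_*\le\Psi_{p,m}\le1$. Consequently, on every mesh,*

$$-\kappa_*\le G^pS^m\mathbf 1\le1. \tag{10}$$

*If $\delta=1/2$ and $p$ is fixed, then $\inf_\sigma\Psi_{p,m}(\sigma)\to-\kappa_*$ as $m\to\infty$.*

*Proof.* The function $Be^{-sB}\mathbf 1=e^{-sB}B\mathbf 1$ is nonnegative and its integral over $s$ is $\mathbf 1$. So (10) follows from the first assertion and (6).

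For $\delta=1/2$, the kernel $\psi_{1,m}$ is $\ell_m(s)=(-1)^me^{-s}L_m(2s)$, where $L_m$ is the Laguerre polynomial. Put $F_m(\sigma)=\int_\sigma^\infty\ell_m\,ds$ for $\sigma\ge0$, and $F_m(\sigma)=1$ for $\sigma<0$. For any $\delta$ we have $S=\beta(2G-E)+(1-\beta)E$ with $\beta=1/(2\delta)\le1$. Therefore

$$1-\Psi_{p,m}(\sigma)=\sum_{l=0}^m\binom ml\beta^l(1-\beta)^{m-l}\,\mathsf EF_l(\sigma-Z), \tag{11}$$

where $Z$ is a sum of $p-1$ independent standard exponential variables.

*Step 1: $F_m\ge0$.* By (9) with $c=p=1$,

$$\sum_m F_m(\sigma)z^m=(1-z^2)^{-1/2}\mu^{-1/2}e^{-\sigma\mu},\qquad\sigma\ge0,$$

and Lemma 3 applies.

*Step 2: $\max F_m$ increases with $m$.* We have $\max F_0=1$ and $\max F_1=2/\sqrt e>1$. Let $m\ge2$ and $\max F_{m-1}>1$. For $Y=\ell_m+\ell_{m-1}$, the Laplace transforms and the Laguerre equation for $L_m^{(-1)}=L_m-L_{m-1}$ give

$$2\ell_{m-1}=Y+Y',\quad2\ell_m=Y-Y',\quad F_m-F_{m-1}=Y,\quad Y''=\Big(1-\frac{2m}s\Big)Y .$$

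In particular $\ell_{m-1}'=\ell_{m-1}-mY/s$.

Let $F_{m-1}$ attain its maximum at $s_1>0$. The zeros of $\ell_{m-1}$ are simple, so $\ell_{m-1}(s_1)=0$ and $\ell'_{m-1}(s_1)>0$. Hence $Y(s_1)<0$. The function $e^{-s}\ell_{m-1}$ increases as long as $Y<0$, and it tends to zero at infinity. So $Y$ has a first zero $s_0>s_1$, and $\ell_{m-1}>0$ on $(s_1,s_0]$.

For $0\le t\le s_0-s_1$ put $Y_\pm(t)=\pm Y(s_0\pm t)$. Both functions vanish at $t=0$ with the same derivative $2\ell_{m-1}(s_0)>0$, and $Y_->0$ for $t>0$. As long as $Y_+>0$,

$$(Y_+'Y_--Y_+Y_-')'=\Big(\frac{2m}{s_0-t}-\frac{2m}{s_0+t}\Big)Y_+Y_->0 .$$

Thus $Y_+/Y_-$ increases from $1$, and for all $0<t\le s_0-s_1$ we have $Y_+>Y_-$ and $Y_+'/Y_+>Y_-'/Y_-$. Since $Y_-'-Y_-=2\ell_{m-1}(s_0-t)\ge0$, it follows that

$$-2\ell_m(s_0+t)=Y_+\Big(\frac{Y_+'}{Y_+}-1\Big)>Y_-\Big(\frac{Y_-'}{Y_-}-1\Big)=2\ell_{m-1}(s_0-t).$$

Integrating and using $F_m(s_0)=F_{m-1}(s_0)$, we get $F_m(2s_0-s_1)>F_{m-1}(s_1)$.

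*Step 3: with $N=2m+1$, $F_m(N+N^{1/3}\xi)\to\mathcal F(\xi)$ uniformly on $\mathbb R$.* We have $\int_0^\infty e^{i\omega s}\ell_m\,ds=(1+\omega^2)^{-1/2}e^{iN\arctan\omega}$. Fourier inversion with $\omega=N^{-1/3}\theta$ gives

$$F_m(N+N^{1/3}\xi)=\frac12-\frac1\pi\int_0^\infty\frac{\sin(\Phi_N(\theta)+\xi\theta)}{\theta\sqrt{1+N^{-2/3}\theta^2}}\,d\theta,\qquad\Phi_N=N(\omega-\arctan\omega).$$

The same formula with $N=\infty$ and $\Phi_\infty=\theta^3/3$ represents $\mathcal F(\xi)$. On bounded intervals the integrands converge uniformly in $\theta$ and $\xi$, because $|\Phi_N-\theta^3/3|\le N^{-2/3}\theta^5$.

Further, $\Phi_N''=2\theta(1+N^{-2/3}\theta^2)^{-2}$ and the amplitude is monotone. By van der Corput's second derivative estimate, the integral over any subinterval of $[\Theta,2\Theta]$, $\Theta\ge1$, is bounded by

$$C\Theta^{-3/2}(1+N^{-2/3}\Theta^2)^{1/2}\le2C\Theta^{-1/2}.$$

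Dyadic summation shows that the tails are small uniformly in $N$ and $\xi$. This proves Step 3.

The three steps give $0\le F_m\le1+\kappa_*$, and (11) gives the bounds for $\Psi_{p,m}$. If $\delta=1/2$, then (11) and Step 3 yield $\Psi_{p,m}(N+N^{1/3}\xi)\to1-\mathcal F(\xi)$. This proves the last assertion. ∎

## IV. Feasibility of the mesh problem

The control in (3) is only measurable. We first replace it by one that can be sampled at the nodes. Below, $e^{t\Delta}$ is the Dirichlet heat semigroup.

**Lemma 6.** *If (1), (2) is strictly feasible, then there are $\varepsilon>0$ and $g$ with $g,g_t\in C(\bar Q_T)$ such that $|g-f|\le\bar u-\varepsilon$, $g(\cdot,0)\in\mathcal I_\varepsilon$ and*

$$V(t):=e^{t\Delta}g(0)+\int_0^te^{(t-s)\Delta}g_t(s)\,ds\in\mathcal I_\varepsilon,\qquad0<t\le T. \tag{12}$$

*Proof.* The function $V$ is the time derivative of the state with right-hand side $g$. Let $(y^*,u^*)$ have margin $\varepsilon_0$. Then $y^*_t$ and $\Delta y^*$ are bounded, and $|y^*|\le Ct$. As $t\to0$,

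$$\frac{y^*(t)}t-\frac1t\int_0^tu^*ds=\frac1t\int_0^tf\,ds+\Delta\Big(\frac1t\int_0^ty^*ds\Big)\to f(\cdot,0)$$

in distributions. Hence $f(x,0)$ lies within distance $\bar u-\varepsilon_0$ of $\mathcal I_{\varepsilon_0}$. Let $g^0(x)$ be its projection on $\mathcal I_{\varepsilon_0}$, and let $y^0$ be the state with the time-independent right-hand side $g^0$. By the maximum principle, $y^0_t=e^{t\Delta}g^0\in\mathcal I_{\varepsilon_0}$.

Take a small $\nu>0$ and a smooth probability density $\chi$ supported in $(1-\nu,1)$. Put $y^1(t)=\int\chi(a)a^{-1}y^*(at)\,da$. Then $y^1_t\in\mathcal I_{\varepsilon_0}$, and

$$g^1:=y^1_t-\Delta y^1=\int\chi(a)\big[(f+u^*)(at)+(1-a^{-1})\Delta y^*(at)\big]da$$

satisfies $|g^1-f|\le\bar u-\varepsilon_0+o(1)$ as $\nu\to0$. The substitution $s=at$ shows that $y^1,g^1\in C^\infty((0,T];L_\infty(\Omega))$.

Choose a smooth $\zeta(t)\in[0,1]$ that vanishes near $0$, equals $1$ for $t\ge\nu$, and satisfies $|t\zeta'|\le\nu$. A slowly varying function of $\ln t$ will do. The state $y^2=\zeta y^1+(1-\zeta)y^0$ and its right-hand side $g^2$ satisfy

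$$y^2_t=\zeta y_t^1+(1-\zeta)y^0_t+\zeta'(y^1-y^0),\qquad g^2=\zeta g^1+(1-\zeta)g^0+\zeta'(y^1-y^0).$$

The common last term is $O(\nu)$. So for small $\nu$ the pair $(y^2,g^2-f)$ has margin $\varepsilon_0/2$. Also $g^2\in C^\infty([0,T];L_\infty(\Omega))$ and $g^2(0)=g^0$.

Finally, reflect $g^2$ evenly in the faces of $\Omega$ and mollify it in $x$ to obtain $g$. Then $g(0)\in\mathcal I_{\varepsilon_0}$. As the mollification radius tends to zero, $|g-f|\le\bar u-\varepsilon_0/2+o(1)$, $g(0)\to g^0$ uniformly, and $g_t\to g_t^2$ boundedly and in $L_1(Q_T)$. Since $\|e^{t\Delta}w\|\le\min\{\|w\|,t^{-n/2}\|w\|_{L_1}\}$, formula (12) gives $V\to y^2_t$ uniformly. We may take $\varepsilon=\varepsilon_0/4$. ∎

**Lemma 7.** *Consider any sequence of meshes with $h,\tau\to0$. If $\liminf\min_xP_j\mathbf 1\ge-q$ for every fixed $j$, the scheme preserves feasibility. If $\limsup\min_xP_j\mathbf 1<-q$ for some $j$, it loses feasibility.*

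*Proof.* Take $g$ and $\varepsilon$ from Lemma 6 and put $u_j=g(t_j)-f_j$. Then $|u_j|\le\bar u-\varepsilon$. Since $\tau\sum_{l\le M}\epsilon_l\to0$, formula (5) and Lemma 1 give, uniformly in $j$,

$$v_j=P_jg(0)+W_j+o(1),\qquad W_j=\sum_{i=1}^je^{-(t_j-t_i)A}\int_{t_{i-1}}^{t_i}g_t\,ds .$$

Clearly $\|W_j\|\le t_j\|g_t\|$. Fix $t_*\in(0,T)$ with $t_*\|g_t\|\le\varepsilon/4$, and $j_0$ with $\epsilon_{j-1}\|g(0)\|\le\varepsilon/4$ for $j>j_0$.

*Case $t_j\ge t_*$.* Let $\theta>0$ and $w\in C(\bar\Omega)$. Then $e^{-tA}w-e^{t\Delta}w\to0$ uniformly over the nodes and $t\in[\theta,T]$. Indeed, in the sine expansions the discrete coefficients are bounded and converge, and the discrete eigenvalue with multi-index $l$ converges and is at least $4|l|^2$. Both operators are contractions, so the convergence is uniform on compact sets of $w$, such as $\{g_t(s):0\le s\le T\}$.

The terms of $W_j$ with $t_j-t_i<\theta$ contribute $O(\theta+\tau)$. Applying Lemma 1 to $P_j$ and then letting $\theta\to0$, we get $v_j=V(t_j)+o(1)$ uniformly.

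*Case $t_j<t_*$, $j>j_0$.* Here $v_j$ is within $\varepsilon/2+o(1)$ of $e^{-(t_j-t_1)A}g(0)$, whose values lie in $\mathcal I_\varepsilon$.

*Case $j\le j_0$.* By (7), $v_j=g(0)\,P_j\mathbf 1+o(1)$. By the hypothesis and (10), $-q-o(1)\le P_j\mathbf 1\le1$. By the definition of $q$, the product of a number in $\mathcal I_\varepsilon$ and a number in $[-q,1]$ lies in $\mathcal I_{q\varepsilon}$.

So the mesh problems eventually have margin $q\varepsilon/4$.

For the second assertion, a change of sign lets us assume $q=|y_{\min}|/y_{\max}$. There is $q'>q$ such that eventually $\min P_j\mathbf 1\le-q'$. Choose a constant $f\in(0,y_{\max})$ with $q'f>|y_{\min}|$. The control $u=0$ gives $y_t=fe^{t\Delta}1\in[0,f]$, so (1), (2) is strictly feasible for every $\bar u>0$. On the other hand, (5) shows that every mesh control with $|u_i|\le\bar u$ gives $\min v_j\le-q'f+C_j\bar u$, where $C_j$ does not depend on the mesh. For small $\bar u$ this is less than $y_{\min}$. ∎

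Define

$$\kappa(n,\delta,k)=-\inf\{\phi_{k+1,m}(\xi):\ m\ge0,\ \xi\in[0,\infty]^n\}.$$

Since $\phi_{p,m}(0)=0$, Lemma 2 and (10) give $0\le\kappa(n,\delta,k)\le\kappa_*$.

**Theorem 1.** *Let $\delta\in[1/2,1]$, $h,\tau\to0$ and $\tau/h^2\to\infty$. Scheme (4) preserves feasibility if $q\ge\kappa(n,\delta,k)$ and loses feasibility if $q<\kappa(n,\delta,k)$. Moreover, $\kappa(n,\delta,k)=0$ if and only if*

$$\delta=1\qquad\text{or}\qquad2\delta(k+1)\ge n. \tag{13}$$

*Proof.* The matrix $G$ has nonnegative entries, so $P_j\mathbf 1\ge0$ for $j\le k$. The first assertion therefore follows from Lemmas 2 and 7.

Put $p=k+1$. If $\delta=1$, then $\psi_{p,m}\ge0$. If $2\delta p\ge n$, Lemma 4(a) applies. In both cases $\kappa=0$.

For the converse take $\xi=(a,\dots,a)$. We claim that

$$\frac{\phi_{p+1,0}(\xi)}{\phi_{p,0}(\xi)}\to\max\Big\{0,\ 1-\frac n{2p}\Big\}\qquad\text{as }a\downarrow0. \tag{14}$$

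The ratio is $1/p$ times the mean of $s$ under the normalized weight

$$s^{p-1}e^{-s}\Big(\frac{\sqrt\pi}{a}\operatorname{erf}\frac a{2\sqrt s}\Big)^n .$$

As $a\downarrow0$, this weight increases to $s^{p-1-n/2}e^{-s}$. If $p>n/2$, the mean tends to $p-n/2$. If $p\le n/2$, the total mass tends to infinity while the first moment over each $[s_0,\infty)$, $s_0>0$, stays bounded. The mean then tends to $0$. This proves (14).

If (13) fails, the limit in (14) is less than $1-\delta$. Hence $\delta\phi_{p,1}(\xi)=\phi_{p+1,0}(\xi)-(1-\delta)\phi_{p,0}(\xi)<0$ for small $a$. ∎

Feasibility can be lost even when the control bound is comparable with the source.

**Example.** Let $n\ge2$, $k=0$, $1/2\le\delta<1$, $f\equiv1$, $y_{\max}=2$ and $0<\bar u<(1-\delta)/(1+\delta)$. For the Crank–Nicolson scheme this allows any $\bar u<1/3$. The control $u=0$ shows that (1), (2) is strictly feasible for every $y_{\min}<0$. By (5), every mesh control with $|u_i|\le\bar u$ gives

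$$v_2=Gg_2-\frac1\delta Gg_1+\frac1\delta G^2g_1\le\Big(1+\bar u-\frac{1-\bar u}\delta\Big)G\mathbf 1+\frac{1+\bar u}\delta\,G^2\mathbf 1 .$$

The first coefficient is negative. By Lemma 2 and (14) with $p=1$, there is $\varepsilon_1>0$ such that $\min v_2<-\varepsilon_1$ whenever $\tau$ is small and $\tau/h^2$ is large. On all these meshes $K_h=\emptyset$ for every $y_{\min}\in[-\varepsilon_1,0)$.

**Theorem 2.** *Let $\delta\in[1/2,1]$. Scheme (4) preserves feasibility along every sequence $h,\tau\to0$ in each of the cases*

$$\text{(a) }q\ge\kappa_*,\qquad\text{(b) }\delta=1,\qquad\text{(c) }n=1,\qquad\text{(d) }\delta(k+1)\ge n.$$

*The constant $\kappa_*$ is the best one valid in all dimensions: for every fixed $k$, $\kappa(n,1/2,k)\to\kappa_*$ as $n\to\infty$.*

*Proof.* We check the first hypothesis of Lemma 7. In case (a) it follows from (10). In case (b) we have $P_j=G^j\ge0$. In cases (c) and (d) it follows from (8) and Lemma 4(b) for $j>k$, and from $G\ge0$ for $j\le k$.

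Fix $\sigma>0$ and put $a_n=2\sqrt{\sigma\ln n}$. Then

$$n\Big(1-\operatorname{erf}\frac{a_n}{2\sqrt s}\Big)=n^{1-\sigma/s+o(1)}.$$

So $(\operatorname{erf}(a_n/2\sqrt s))^n$ tends to $1$ for $s<\sigma$ and to $0$ for $s>\sigma$. Thus $\phi_{k+1,m}(a_n,\dots,a_n)\to\Psi_{k+1,m}(\sigma)$, and

$$\liminf_{n\to\infty}\kappa(n,1/2,k)\ge-\inf_{m,\sigma}\Psi_{k+1,m}(\sigma).$$

By Lemma 5 the right-hand side equals $\kappa_*$. ∎

*Implementation.* The damping steps use the same matrix $E+\delta\tau A$ as the other steps. When $\tau/h^2\to\infty$, for instance when $\tau\sim h$, the least number of implicit half-steps with which the Crank–Nicolson scheme preserves feasibility for all bounds is $n-1$. For an arbitrary relation between $\tau$ and $h$, $2n-1$ half-steps suffice. We have not determined the least number for bounded $\tau/h^2$ and $n\ge2$, and the conditionally stable weights $\delta<1/2$ are not treated.

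## V. Iterative methods

Let $k=0$. Write (4) as $Ly=f+u$, and put $(Ry)_j=y_j-y_{j-1}$. The preconditioned Uzawa method and the block relaxation–Uzawa method, numbered (11) and (15) in [1], both update the Lagrange multipliers $\eta$ by

$$D(\eta^{l+1}-\eta^l)=\rho\begin{pmatrix}Ly^{l+1}-u^{l+1}-f\\Ry^{l+1}-w^{l+1}\end{pmatrix}. \tag{15}$$

Here $D$ is symmetric and positive definite, $\rho>0$, $|u^{l+1}|\le\bar u$ and $\tau y_{\min}\le w^{l+1}\le\tau y_{\max}$. The methods differ in the computation of $y^{l+1}$, and each contains an augmentation parameter $r>0$.

Due to [1, Lemma 3, Theorems 1 and 2], both converge when the mesh problem is strictly feasible. The first requires $0<r<1$ and $\rho$ below a bound depending only on $r$. The second requires $r>0$ and $0<\rho<1$.

**Theorem 3.** *Let $k=0$ and $\delta\in[1/2,1]$.*

*(a) Suppose that $n=1$, or $\delta=1$, or $q\ge\kappa_*$. If (1), (2) is strictly feasible, then for all sufficiently small $h$ and $\tau$ both methods converge for the parameters given in [1].*

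*(b) Suppose that $n\ge2$ and $\delta<1$. Then $\kappa(n,\delta,0)>0$. For any bounds with $q<\kappa(n,\delta,0)$ there are constants $f$, $\bar u$ and $C$ such that (1), (2) is strictly feasible, but $K_h=\emptyset$ whenever $Ch^2\le\tau\le1/C$. On each of these meshes the multipliers of both methods grow at least linearly, for every $D$, $r$, $\rho$ and every initial guess.*

*Proof.* Part (a) follows from Theorem 2, which holds along every sequence of meshes.

In (b), $\kappa(n,\delta,0)>0$ by Theorem 1. Choose $m$ and $q'$ with $\min\phi_{1,m}<-q'<-q$. By Lemma 2 there is $C$ such that $\min P_{m+1}\mathbf 1\le-q'$ whenever $Ch^2\le\tau\le1/C$. The constants $f$ and $\bar u$ from the proof of Lemma 7 then give $K_h=\emptyset$ on all these meshes.

The growth of the multipliers is the usual consequence of infeasibility. Let $\mathcal Z$ be the set of vectors $(Ly-u-f,\ Ry-w)$ with $y$ arbitrary and $u$, $w$ within their bounds. It is the sum of a subspace and a compact convex set, so it is closed and convex. It does not contain $0$, because $K_h=\emptyset$. Averaging (15) gives $D(\eta^l-\eta^0)/(l\rho)\in\mathcal Z$. Hence

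$$\|D(\eta^l-\eta^0)\|\ge l\rho\operatorname{dist}(0,\mathcal Z).\qquad∎$$
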